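\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\br}{\boldsymbol r}
\newcommand{\M}{\mathcal M}

\begin{document}
\title{Sums of Iterates of a Single Generator:\\
Short Proofs of Rigidity and Analytic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several constructions in neural network approximation represent a function
as a geometrically weighted sum of the iterates of one map. Huang and Zhang
proved that if this map is continuous and has finitely many linear pieces,
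then a $C^3$ sum is a polynomial of degree at most two.

We prove this rigidity theorem in one paragraph, without estimates or case
distinctions. The set where the third derivative is nonzero is forward
invariant and contains no knot. The sum is therefore locally affine on this
set, so the set is empty. A variant of the argument needs only $C^2$
regularity, whereas $C^1$ does not suffice. We also give a shorter proof of
their approximation rate $O(e^{-cL^{1/d}})$ for power series. It uses
identical multiplication modules in place of a depth allocation, and it
improves the constants within the same resource bounds.
\end{abstract}

\section{Introduction}

Deep networks can reach high accuracy by applying one simple map many times.
The standard example is the tent map $s(x)=\min\{2x,2-2x\}$, for which
\begin{equation}\label{eq:tent}
 x-x^2=\sum_{\ell=1}^\infty4^{-\ell}s^{\circ\ell}(x),\qquad x\in[0,1].
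\end{equation}
Here $s^{\circ\ell}$ is the $\ell$-th iterate of $s$. The identity belongs
to the theory of the Takagi class \cite{HY}, and it underlies the ReLU
constructions of Yarotsky \cite{Yarotsky} and of E and Wang \cite{EW}.
Which other smooth functions arise when the tent map is replaced?

Huang and Zhang \cite{HZ} study this question for the sums
\begin{equation}\label{eq:series}
 f=\alpha\sum_{\ell=1}^\infty\beta^{\ell-1}\varphi^{\circ\ell},
 \qquad\alpha\in\mathbb R,\quad|\beta|<1,
\end{equation}
where the \emph{generator} $\varphi$ maps a compact interval into itself.
Their rigidity theorem \cite[Theorem~2.5 and Corollary~2.7]{HZ} says that
$f$ is at most quadratic whenever $\varphi$ is piecewise linear and
$f\in C^3$. Our main purpose is to give a simpler proof of this theorem,
stated below as Theorem~\ref{thm:rigidity}.

The only earlier proof we know is the one in \cite{HZ}. After two
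degenerate cases, it shows that $f'''$ vanishes on the closure of the set of
all preimages of the knots. On each component of the complement it bounds
the slopes of the iterates, differentiates an iterated functional equation,
and passes to a limit. We follow the set $\{f'''\ne0\}$ forward instead.
Every iterate is affine on every interval in this set, so
\eqref{eq:series} finishes the proof at once. The chain rule also gives the
companion bound $\beta\ge1/4$ for quadratics (Theorem~\ref{thm:factor}), and
a second choice of invariant intervals lowers the hypothesis to $C^2$
(Proposition~\ref{prop:C2}).

He, Li, and Xu \cite[Theorem~3.2]{HLX} had proved $C^3$ rigidity for the
tent map with arbitrary coefficients. They also start from an interval on
which $f'''\ne0$, and then compare dyadic hierarchical coefficients. Bandt
and Kravchenko \cite{BK} showed that $C^2$ self-affine plane curves are
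segments or parabolic arcs, while many other $C^1$ examples exist. Our
regularity threshold parallels theirs, although here a piece of $\varphi$
need not map onto the whole interval.

The second part of \cite{HZ} concerns networks with the activation
\begin{equation}\label{eq:psi}
 \psi(t)=\sqrt{1+\max\{t,0\}^2}-1.
\end{equation}
It ends with the error bound $O(e^{-cL^{1/d}})$ for power series in $d$
variables, at depth $L$, width four, and size $\frac{13}2L+d+1$
\cite[Theorem~4.3]{HZ}. That construction spends one multiplication on each
monomial and tunes its depth to the degree. We keep the mechanism of the
multiplication module, but evaluate polynomials by the method of Paterson
and Stockmeyer \cite{PS}; see Lovett \cite{Lovett} for several variables.
So few multiplications remain that no tuning is needed
(Theorem~\ref{thm:analytic}).

Section~\ref{sec:rigidity} contains the rigidity results and can be read
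alone. Section~\ref{sec:square} treats the square function, and
Section~\ref{sec:approx} treats polynomials and power series. None of our
proofs relies on a result from the papers cited.

\section{Invariant intervals and piecewise linear rigidity}
\label{sec:rigidity}

\subsection{The functional equation and its derivatives}

Let $I$ be a nondegenerate compact interval. Let $\mathcal{PL}(I)$ be the
set of continuous maps $\varphi:I\to I$ that are affine on each interval of
some finite partition of $I$. A \emph{piece} of $\varphi$ is a maximal
closed interval on which it is affine. A \emph{knot} is a point shared by
two pieces, whose slopes are then different.

The series \eqref{eq:series} converges uniformly, because the iterates take
values in $I$. Splitting off its first term gives
\begin{equation}\label{eq:fe}
 f=\alpha\varphi+\beta f\circ\varphi.
\end{equation}
On a piece of slope $k$, endpoints included, the chain rule gives
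\begin{equation}\label{eq:chain}
 f'=k\,(\alpha+\beta f'\circ\varphi),\qquad
 f''=\beta k^2\,f''\circ\varphi,\qquad
 f'''=\beta k^3\,f'''\circ\varphi,
\end{equation}
for $f$ in $C^1(I)$, $C^2(I)$, and $C^3(I)$, respectively.

\subsection{The rigidity theorem}

\begin{theorem}[Smooth rigidity]\label{thm:rigidity}
Let $f$ be given by \eqref{eq:series} with $\varphi\in\mathcal{PL}(I)$. If
$f\in C^3(I)$, then $f$ is a polynomial of degree at most two.
\end{theorem}

\begin{proof}
Let $U=\{x\in I:f'''(x)\ne0\}$. If $x\in U$ lies in a piece of slope $k$,
then
\[
 \beta k^3f'''(\varphi(x))=f'''(x)\ne0.
\]
Hence $\varphi(x)\in U$. The equation also determines $k$ from $x$, so $x$
is not a knot. Thus $\varphi$ is affine on any interval $J\subseteq U$ and
maps it to an interval in $U$. By induction, every iterate of $\varphi$ is
affine on $J$, and by \eqref{eq:series} so is $f$. Since $f'''\ne0$ on $J$,
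this interval cannot have positive length. But $U$ is open in $I$, so $U$
is empty.
\end{proof}

\begin{remark}
The identity for $f'''$ and its consequence at the knots are in \cite{HZ}.
So is the observation that affine iterates have an affine sum, which is used
there only when $\varphi$ has a single piece. What we add is that the
invariance of $U$ makes this observation settle every case.
\end{remark}

We next recover \cite[Theorem~2.8]{HZ}, which describes the quadratic case.
If $f\in C^1(I)$, then at a knot the first identity in \eqref{eq:chain}
holds for two different values of $k$. Therefore
\begin{equation}\label{eq:critical}
 f'(\xi)=0\qquad\text{at every knot }\xi.
\end{equation}
This replaces the discriminant calculation in \cite{HZ}. The fixed-point
step in the following proof is theirs.

\begin{theorem}[Geometric factor and truncation rate]\label{thm:factor}
Let $f$ be a polynomial of degree exactly two, given by \eqref{eq:series}
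with $\varphi\in\mathcal{PL}([0,1])$. Then $\beta\ge1/4$, and $\varphi$ has
a fixed point $p\in(0,1]$ with $f(p)\ne0$. For $L\ge1$, the sum $S_L$ of the
first $L$ terms of \eqref{eq:series} satisfies, in the supremum norm on
$[0,1]$,
\[
 |f(p)|\,\beta^L\le\|f-S_L\|=\beta^L\|f\circ\varphi^{\circ L}\|
 \le\|f\|\,\beta^L.
\]
\end{theorem}

\begin{proof}
Since $f''$ is a nonzero constant, \eqref{eq:chain} gives $\beta k^2=1$ on
every piece. By \eqref{eq:critical} there is at most one knot, so some piece
has length at least $1/2$. Its slope satisfies $|k|\le2$, whence
$\beta\ge1/4$.

Every slope has $|k|>1$ and $\varphi\ge0$, so $\varphi(x)>x$ for small
$x>0$. As $\varphi(1)\le1$, there is a fixed point $p\in(0,1]$. By
\eqref{eq:series}, $f(p)=\alpha p/(1-\beta)$, and $\alpha\ne0$ because
$f\not\equiv0$. The tail of \eqref{eq:series} is
$f-S_L=\beta^Lf\circ\varphi^{\circ L}$. This gives the upper bound, and
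evaluation at $p$ gives the lower bound.
\end{proof}

The value $\beta=1/4$ is attained in \eqref{eq:tent}.

\subsection{Lower regularity}

This subsection goes beyond \cite{HZ} and is not used elsewhere. The proof
of Theorem~\ref{thm:rigidity} needed only an invariant family of intervals
on which $\varphi$ is affine. Such a family can be described by $f''$ alone.

\begin{proposition}[Rigidity in $C^2$]\label{prop:C2}
Theorem~\ref{thm:rigidity} holds with $C^2(I)$ in place of $C^3(I)$.
\end{proposition}

\begin{proof}
Call $J=[y,z]\subseteq I$, with $y<z$, a \emph{crossing} if $f''$ has no
zero on $J$ and takes each of the values $f''(y)$, $f''(z)$ only once on
$J$. Suppose that $f''$ is not constant. Its range then contains an interval
$[u,v]$ with $u<v$ and $0\notin[u,v]$. A closest pair of points from the
compact sets $\{f''=u\}$ and $\{f''=v\}$ bounds a crossing, since $u<f''<v$
between them.

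On a crossing $J$ the function $f'$ is strictly monotone, so $J$ contains at
most one knot, by \eqref{eq:critical}. Suppose that a knot $\xi$ lies in the
interior of $J$. The second identity in \eqref{eq:chain} determines $k^2$ at
$\xi$, so the two slopes are opposite. Then $\varphi$, and hence $f''$, takes
equal values at $\xi\pm t$ whenever both points lie in $J$. This repeats the
value of $f''$ at an endpoint nearest to $\xi$, which is impossible.

Thus $\varphi$ is affine on $J$, and $f''=\beta k^2f''\circ\varphi$ there
with $\beta k^2\ne0$. It follows that $\varphi(J)$ is again a crossing. All
iterates of $\varphi$ are therefore affine on $J$, and so is $f$. This
contradicts $f''\ne0$ on $J$.
\end{proof}

\begin{remark}[Failure in $C^1$]
We use a contraction in the manner of de Rham \cite{deRham}. Fix
$c\in(0,1)$ with $c\ne1/2$. On $[0,1]$ take
$\varphi(x)=\min\{x/c,(1-x)/(1-c)\}$ and $\alpha=\beta=c(1-c)$. Consider
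\[
 Th=\begin{cases}
 (1-c)(1+h\circ\varphi)&\text{on }[0,c],\\
 -c\,(1+h\circ\varphi)&\text{on }[c,1],
 \end{cases}
\]
for continuous $h$ with $h(0)=(1-c)/c$ and $h(1)=-1$. Both formulas vanish
at $c$, and the endpoint values are preserved. So $T$ is a contraction of
this closed subset of $C([0,1])$ and has a fixed point $h$. The $C^1$
function $f(x)=\int_0^xh$ satisfies \eqref{eq:fe}, because both sides vanish
at $0$ and have the same derivative away from $c$. Iterating \eqref{eq:fe}
gives \eqref{eq:series}. This $f$ is not affine, since $h(0)\ne h(1)$. It is
not quadratic, since $\beta k^2=1$ cannot hold for both slopes.
\end{remark}

\section{The activation as its own generator}
\label{sec:square}

We now turn to approximation, in the network model of
\cite[Definition~3.2]{HZ}.

\begin{definition}[Networks]
Each hidden neuron forms an affine combination of the inputs and of neurons
in any earlier layers. It then applies $\psi$ if its layer is odd, and the
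identity if its layer is even. The output is an affine combination of inputs
and hidden neurons. The \emph{depth} is the number of hidden layers, the
\emph{width} is the largest number of neurons in one of them, and the
\emph{size} is the number of nonzero weights and biases, skip connections
included.
\end{definition}

The following square approximation is that of \cite[Section~3]{HZ}, taken at
$(\alpha,\beta)=(2,1)$. This pair lies on the boundary of their parameter
range, and it makes all rescalings disappear. For $n\ge1$, put
\[
 Q_n(t)=2\sum_{\ell=1}^n
 \bigl(\psi^{\circ\ell}(t)+\psi^{\circ\ell}(-t)\bigr),
 \qquad \eta_n(\delta)=4(\delta/2)^{2^{n+1}}.
\]

\begin{lemma}[Doubly exponential square approximation]\label{lem:square}
If $|t|\le\delta$, then $0\le Q_n(t)\le t^2$ and
$t^2-Q_n(t)\le\eta_n(\delta)$.
\end{lemma}

\begin{proof}
Let $t_0=|t|$ and $t_\ell=\psi(t_{\ell-1})\ge0$, so that
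$Q_n(t)=2(t_1+\dots+t_n)$. By \eqref{eq:psi},
$t_{\ell-1}^2=2t_\ell+t_\ell^2$. Summing over $\ell$ gives
$t^2-Q_n(t)=t_n^2$. The same relation gives $t_\ell/2\le(t_{\ell-1}/2)^2$,
so $t_n\le2(\delta/2)^{2^n}$.
\end{proof}

\section{Polynomials and power series with few multiplications}
\label{sec:approx}

\subsection{Multiplication and polynomial evaluation}

As in \cite{HZ}, products are obtained from a difference of squares:
\[
 \M_n(u,v)=Q_n\Bigl(\frac{u+v}2\Bigr)-Q_n\Bigl(\frac{u-v}2\Bigr).
\]

\begin{lemma}[Multiplication]\label{lem:mult}
If $|u|,|v|\le\delta\le1$, then $|\M_n(u,v)|\le\delta$ and
$|uv-\M_n(u,v)|\le\eta_n(\delta)$. The value $\M_n(u,v)$ can be produced as
a linear hidden neuron by $2n$ layers of width at most four, with at most
$9n+3$ nonzero weights, all bounded by $2$, and no biases.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:square}, $\M_n(u,v)$ is a difference of two numbers in
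$[0,\delta^2]$, and $uv-\M_n(u,v)$ is a difference of two numbers in
$[0,\eta_n(\delta)]$. Layer $2\ell-1$ holds the four values
$\psi^{\circ\ell}((\pm u\pm v)/2)$. Layer $2\ell$ adds them, with weights
$\pm2$, to a running sum. The odd layers use at most $8+4(n-1)$ weights and
the even layers use $4n+(n-1)$.
\end{proof}

The idea taken from \cite{PS} is to write each exponent with two digits in
a base close to $\sqrt p$. A polynomial of degree $p$ then becomes a
quadratic expression in $O(p^{d/2})$ monomials.

\begin{theorem}[Polynomial approximation]\label{thm:poly}
Let $d,p,n\ge1$ be integers, and put $q=\lfloor\sqrt p\rfloor+1$ and
$m=2(q^d-1)$. Let $P(\bx)=\sum_{|\bk|\le p}a_{\bk}\bx^{\bk}$ be a polynomial
in $d$ variables with $\sum|a_{\bk}|\le A$. There is a network $\mathcal N$
of width at most four, depth at most $(4n+2)m$, and size at most
$\binom{p+d}d+(18n+7)m$, with weights and biases bounded by $\max\{2,A\}$,
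such that
\[
 \|P-\mathcal N\|_{L^\infty([-\delta,\delta]^d)}\le A(p+m)\,\eta_n(\delta)
 \qquad\text{for all }0<\delta\le1.
\]
\end{theorem}

\begin{proof}
We may assume $A>0$. Let $Y_1,\dots,Y_m$ be the monomials $\bx^{\br}$ and
$\bx^{q\br}$ with $\boldsymbol0\ne\br\in\{0,\dots,q-1\}^d$. Each is a
coordinate or a product of two listed monomials of lower degree. Since
$q^2>p$, expanding $\bk$ in base $q$ writes every monomial of $P$ as $1$,
$Y_i$, or $Y_iY_j$. Hence
\[
 P=A\Bigl(c_0+\sum_ic_iY_i+\sum_iY_i\sum_jc_{ij}Y_j\Bigr),
\]
where each $a_{\bk}/A$ is used as a coefficient exactly once and all other
coefficients are zero.

Define $\widehat Y_i$ in order of increasing degree. Coordinates are kept
exact, and otherwise $\widehat Y_i=\M_n(\widehat Y_j,\widehat Y_l)$ for one
factorization $Y_i=Y_jY_l$. Set
\[
 V_i=\sum_jc_{ij}\widehat Y_j,\qquad
 \mathcal N=A\Bigl(c_0+\sum_ic_i\widehat Y_i
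 +\sum_i\M_n(\widehat Y_i,V_i)\Bigr).
\]
Fix $\bx\in[-\delta,\delta]^d$ and write $\eta=\eta_n(\delta)$. For numbers
in $[-1,1]$ we have $|uv-u'v'|\le|u-u'|+|v-v'|$. So Lemma~\ref{lem:mult} and
induction give $|\widehat Y_i|\le\delta$ and
$|Y_i-\widehat Y_i|\le(\deg Y_i-1)\eta$. In particular $|V_i|\le\delta$.
Replacing each $\M_n(\widehat Y_i,V_i)$ by $\widehat Y_iV_i$ therefore
changes $\mathcal N$ by at most $Am\eta$. The result is
$\sum a_{\bk}Z_{\bk}$, where $Z_{\bk}$ is $1$, $\widehat Y_i$, or
$\widehat Y_i\widehat Y_j$, and
$|Z_{\bk}-\bx^{\bk}|\le|\bk|\eta\le p\eta$. This proves the error bound.

There are at most $2m$ modules, which we place one after another. Each $V_i$
takes two further layers: one idle nonlinear neuron with no weights, then
one linear neuron. Apart from the modules, the network has one weight or
bias for each $a_{\bk}$, and $m$ output weights equal to $A$. The resource
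bounds now follow from Lemma~\ref{lem:mult}.
\end{proof}

For fixed $P$ and $\delta=1$, the error is doubly exponentially small in the
depth.

\subsection{Power series without depth allocation}

\begin{theorem}[Analytic approximation]\label{thm:analytic}
Let $f(\bx)=\sum_{\bk}a_{\bk}\bx^{\bk}$ on $[-1,1]^d$, with
$A_f=\sum_{\bk}|a_{\bk}|<\infty$. For every integer $L\ge L_0(d)$ there is a
network $\mathcal N_L$ of depth at most $L$, width at most four, and size at
most $\frac{13}2L$, with weights and biases bounded by $\max\{2,A_f\}$, such
that for all $0<\delta<1$,
\[
 \|f-\mathcal N_L\|_{L^\infty([-\delta,\delta]^d)}
 \le(1+\delta)A_f\,e^{-cL^{1/d}},
 \qquad c=(6\,d!)^{1/d}\log(1/\delta).
\]
The depth is in fact $O(\sqrt L\log L)$ for fixed $d$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:poly} to the terms of $f$ of degree at most
$p=\lfloor(6\,d!\,L)^{1/d}\rfloor$, with $A=A_f$ and
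$n=\lceil\log_2R\rceil$, where $R=p+m$. The omitted terms contribute at most
$A_f\delta^{p+1}$. The network contributes at most
\[
 A_fR\,\eta_n(\delta)\le A_fR\,4^{1-R}\delta^{2R}\le A_f\delta^{p+2}.
\]
Since $\delta^{p+1}\le e^{-cL^{1/d}}$, the error bound follows. As
$L\to\infty$, we have $m=O(\sqrt L)$, $n=O(\log L)$, and
$\binom{p+d}d=(6+o(1))L$, with all three quantities depending only on $d$
and $L$. Thus the depth is $O(\sqrt L\log L)$ and the size is at most
$(6+o(1))L$.
\end{proof}

\begin{remark}[Comparison with the original bounds]
For sufficiently large $L$, \cite[Theorem~4.3]{HZ} gives depth $L$, width
four, size $\frac{13}2L+d+1$, and error
\[
 \frac{\delta^{-d}}{1-\delta}\,A_f\,e^{-c'L^{1/d}},
 \qquad c'=(d!/8)^{1/d}\log(1/\delta).
\]
Its weight bound is $\max\{B_{\alpha,\beta},A_f\}$, where
$B_{\alpha,\beta}\ge\alpha^2/(2\beta)$, $0<\beta<1$, and $\alpha>1+\beta$.
Hence $B_{\alpha,\beta}>2$. Also $c=48^{1/d}c'$ and
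$1+\delta\le\delta^{-d}/(1-\delta)$. Theorem~\ref{thm:analytic} therefore
implies this statement, with all its constants.

That theorem also records, for each truncation degree, bounds for the
particular network built in \cite{HZ}. We replace that network and do not
reprove those intermediate bounds. At small degrees our network may be the
deeper one. Moreover, the coefficients of $f$ enter our hidden neurons
$V_i$, whereas in \cite{HZ} they enter only the output layer.
\end{remark}

\section{Conclusion}

Piecewise linear rigidity follows from one invariance property. An interval
on which $f'''$ has no zero never meets a knot under iteration, so the
defining series is affine on it. Applied to crossings of $f''$, the same
reasoning gives rigidity in $C^2$, the least integer order of smoothness for
which it holds.

For power series, it is enough to combine a uniform doubly exponential bound
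for multiplication with an evaluation scheme that has $O(p^{d/2})$ products.
Balanced factorizations, decay estimates for individual monomials, and
degree-dependent depths are then unnecessary. As in \cite{HZ}, the bound of
four on the width relies on skip connections.

\end{document}
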